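\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Ke}{K_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{A Harmonic Law for the Price of Interference in Segmented
Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segmented over-the-air (SegOTA) federated learning shortens the uplink by
a factor $S$ by letting $S$ device groups send different model segments at
once. This paper determines how much aggregation accuracy the
inter-segment interference costs when device grouping, transmit weights,
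and receive beamforming are all optimal. We consider $K$ devices whose
local models are uncorrelated perturbations of a common vector, and a
server with $N$ antennas. Under Rayleigh fading, interference multiplies
the mean squared error by a factor of order $\min\{K/N,S/\log S\}$, for all
$K\ge N\ge S\ge2$. Under heavy load the factor is asymptotically $S/H_S$,
where $H_S=1+\frac12+\dots+\frac1S$. A closed-form design attains it,
whereas equal-sized groups chosen without channel knowledge pay a factor
$S$. We further show that Rayleigh fading is asymptotically the worst case
for heavily loaded large arrays: no channel matrix in general position
costs more than $(1+o(1))S/H_S$.
\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a server trains a model by
repeatedly averaging the local models of many devices. When the server is
a base station (BS), over-the-air (OTA) computation obtains this average
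from the superposition of analog signals \cite{zhu20}, and receive
beamforming improves its accuracy \cite{yang}.

The accuracy of a single OTA sum has been studied extensively. Scaling
laws in the number of devices were derived in \cite{liu}, and random
receive beamforming with device selection was analyzed in \cite{xu}.
Linear estimation of a common vector over a coherent multiple access
channel was treated in \cite{xiao}. Several sums can be computed in one
channel use by spatial multiplexing or alignment \cite{zhu19,lan}.
However, these two designs require multiple antennas at every device.

For single-antenna devices, Zhang \emph{et al.} proposed SegOTA
\cite{segota}, following their work on multi-model FL \cite{multi}. The
model is cut into $S$ segments, each device sends one of them, and the BS
separates the segments by beamforming. They bound the training error from
above and optimize this bound locally, after grouping the devices by
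spherical $k$-means. In their simulations, SegOTA comes close to an ideal
system without interference and outperforms random grouping. Neither work
gives a lower bound on the error.

This raises a basic question. Once there are too many devices to null the
interference, how close to the ideal system can the \emph{best} SegOTA
design be? More devices create more interference, but they also offer
$S^K$ groupings and $K$ complex weights to optimize. Our contributions are
as follows:
\begin{itemize}
\item We show that under Rayleigh fading, the optimal design has the
accuracy of an ideal system with $\Theta(N+KH_S/S)$ devices. When the
second term dominates, its constant is exactly one. To our knowledge, this
is the first tight converse for segmented OTA aggregation. It covers all
groupings, weights, and beamformers, and rests on a sharp Gaussian
inequality.
\item We give a closed-form design that attains the limit as
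$K\to\infty$, even with fixed transmit power and receiver noise. In this
limit, grouping by channel reduces the error by exactly the factor $H_S$
relative to random equal-sized groups.
\item We prove that for large $N$ and $K$, \emph{every} channel matrix in
general position supports at least $(1-S/N-o(1))KH_S/S$ effective devices.
Thus $S/H_S$ is also the worst-case price of interference when $N\gg S$.
\end{itemize}

Assigning users to their best random beam is the idea of opportunistic
beamforming \cite{sharif}. The mean $H_S/S$ of the largest squared
coordinate of a random unit vector is classical, and it also underlies the
steering threshold in \cite{wiseman}. Our worst-case analysis uses
Forster's normalization \cite{forster}.

\section{Segmented OTA System Model}\label{sec:model}

We consider one communication round with $K$ single-antenna devices, an
$N$-antenna BS, and $S$ segments, where $K\ge N\ge S\ge2$. The BS knows
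the channel matrix $\mathbf H=[h_1,\dots,h_K]\in\CC^{N\times K}$. We write
$(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or
operator norm, and $e_i$ for the standard basis vectors. The letter $C$
denotes absolute constants, and $C_\eps,c_\eps>0$ depend only on $\eps$.

All channel uses in a round have the same form, so we study one of them.
Let $x_k\in\CC^S$ contain the entries of the local model of device $k$
that belong to this channel use, one from each segment. As in distributed
estimation \cite{xiao}, we separate what the devices share from their
individual deviations, whose variance we normalize to one.

\begin{assumption}\label{as:data}
We have $x_k=\theta+\xi_k$. Given $\mathbf H$, the vectors
$\theta,\xi_1,\dots,\xi_K$ and the receiver noise $n$ have zero mean and
are mutually uncorrelated. Their covariances are $\kappa I$ for $\theta$,
where $\kappa>0$, $I$ for each $\xi_k$, and $\sigma^2I$ for $n$.
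\end{assumption}

Assumption~\ref{as:data} holds throughout. A \emph{design} consists of a
grouping $m:\{1,\dots,K\}\to\{1,\dots,S\}$, transmit weights $a_k\in\CC$,
and receive beamformers $W\in\CC^{N\times S}$. All three may depend on
$\mathbf H$. The BS computes
\[
\hat\theta=W^*\Big(\sum_kh_ka_kx_{k,m(k)}+n\Big).
\]
This is the transceiver of \cite{segota}, with its normalization and
scaling factors treated as constants and absorbed into $a_k$ and $W$.
Groups may have any sizes, and devices may be silent. Let
\[
z_k\triangleq a_kW^*h_k,\qquad G\triangleq\sum_kz_ke_{m(k)}^*.
\]
Then $\hat\theta-\theta=(G-I)\theta+\sum_kz_k\xi_{k,m(k)}+W^*n$, so the
mean squared error (MSE) is $D=D_0+\sigma^2\|W\|_F^2$, where
\begin{equation}\label{eq:mse}
D_0\triangleq\kappa\|G-I\|_F^2+\sum_k\|z_k\|^2 .
\end{equation}
A design is \emph{unbiased} if $G=I$. In that case, its MSE with respect
to the federated average $\frac1K\sum_kx_k$ is $D-S/K$.

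The ideal system of \cite{segota} has neither noise nor interference. With
$K/S$ devices averaged in each segment, its MSE is $S^2/K$. We therefore
define the \emph{effective number of devices}
\[
\Ke(\mathbf H)\triangleq\sup_{m,a,W}\ \frac{S^2}{D_0}
\]
and call $K/\Ke$ the \emph{price of interference}. The quantity $S^2/\Ke$
is a lower bound on the MSE under any power constraints, and it is the
limit of the optimal MSE as $\sigma\to0$. Replacing each $h_k$ by
$\beta_kTh_k$, with $\beta_k\ne0$ and $T$ invertible, does not change
$\Ke$, since $a_k$ and $W$ can absorb these factors.

We use two channel models. The second holds almost surely under the first.

\begin{assumption}[Rayleigh fading]\label{as:ray}
We have $h_k=\beta_k\bar h_k$, where the gains $\beta_k>0$ are
deterministic and the $\bar h_k\sim\CN(0,I)$ are independent.
\end{assumption}

\begin{assumption}[General position]\label{as:gp}
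Every $N$ columns of $\mathbf H$ are linearly independent.
\end{assumption}

Our results are stated in terms of
\[
Q\triangleq KH_S/S,\qquad H_S\triangleq\sum_{i=1}^S\frac1i .
\]

\section{Best-Beam Segmented Aggregation}\label{sec:design}

Fix a matrix $B\in\CC^{N\times S}$ of preliminary beams, and let
$v_k\triangleq B^*h_k/\|B^*h_k\|$. Each device joins the group of its
strongest beam and is weighted by its alignment with that beam:
\begin{equation}\label{eq:design}
m(k)=\arg\max_i|v_{k,i}|,\qquad
a_k=\frac{\overline{v_{k,m(k)}}}{\|B^*h_k\|}.
\end{equation}
The BS then removes the bias by using
\begin{equation}\label{eq:receiver}
W^*=G_0^{-1}B^*,\qquad
G_0\triangleq\sum_kv_k\overline{v_{k,m(k)}}\,e_{m(k)}^* .
\end{equation}

\begin{lemma}[Bounding $D_0$]\label{lem:design}
Take any grouping, with $a_k$ and $W$ as in \eqref{eq:design} and
\eqref{eq:receiver}. Let $g>0$ and $\Delta\triangleq\|G_0-gI\|$. If
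$\Delta<g$, the design is unbiased and $S^2/D_0\ge S(g-3\Delta)$.
\end{lemma}
\begin{IEEEproof}
We have $G=I$, and
\[
D_0\le\|G_0^{-1}\|^2\sum_k|v_{k,m(k)}|^2
=\|G_0^{-1}\|^2\tr G_0\le\frac{S(g+\Delta)}{(g-\Delta)^2}.
\]
Now use $(g-\Delta)^2\ge(g+\Delta)(g-3\Delta)$.
\end{IEEEproof}

For $\gamma\sim\CN(0,I_S)$, the $|\gamma_i|^2$ are independent unit
exponentials, whose maximum has mean $H_S$. The direction
$v=\gamma/\|\gamma\|$ is independent of $\|\gamma\|$, so
$\E\|v\|_\infty^2=H_S/S$. By symmetry under coordinate permutations and
phase rotations, uniformly distributed $v_k$ give
\begin{equation}\label{eq:mean}
\E G_0=gI,\qquad g=Q/S .
\end{equation}

\begin{lemma}[Bounding $\Delta$]\label{lem:conc}
Under Assumption~\ref{as:ray}, let $B=[e_1,\dots,e_S]$ and use
\eqref{eq:design}. If $g=Q/S\ge1$, then $\E\Delta\le C\sqrt g$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conc}.
\end{IEEEproof}

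\begin{proposition}\label{prop:ach}
Under Assumption~\ref{as:ray}, for every $\zeta\in(0,1)$, with probability
at least $1-\zeta$,
\[
\Ke\ge\max\Big\{S\lfloor N/S\rfloor,\ Q-C\zeta^{-1}\sqrt{QS}\Big\}.
\]
\end{proposition}
\begin{IEEEproof}
For the first term, activate $\lfloor N/S\rfloor$ devices per group. Their
channels are linearly independent, so we can set $W^*h_k=e_{m(k)}$ and
$a_k=1/\lfloor N/S\rfloor$ for them. This zero-forcing design has
$D_0=S/\lfloor N/S\rfloor$. The second term follows from
Lemmas~\ref{lem:design} and~\ref{lem:conc} and Markov's inequality if
$Q\ge S$. It is negative if $Q<S$ and $C\ge1$.
\end{IEEEproof}

\section{Limits of SegOTA Design Optimization}

\subsection{Converse Analysis}

We now show that joint optimization cannot substantially improve on
Proposition~\ref{prop:ach}. The main difficulty is that the beams need not
be orthogonal or of equal strength. With one dominant beam, for example,
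almost every device is well aligned with its best beam. The following
inequality shows that such distortions do not help once their effect on
the determinant is accounted for.

\begin{lemma}[A sharp Gaussian inequality]\label{lem:gauss}
Let $\gamma\sim\CN(0,I_S)$, $\Sigma\succ0$, and $A\in\CC^{S\times S}$ with
$\|A\|\le1$. Then
\begin{align}
\E\frac{\|A\gamma\|_\infty^2}{\gamma^*\Sigma\gamma}
&\le\frac{H_S}{S}(\det\Sigma)^{-1/S},\label{eq:gauss}\\
\E\frac{\|A\gamma\|^2}{\gamma^*\Sigma\gamma}
&\le(\det\Sigma)^{-1/S},\label{eq:gauss2}
\end{align}
with equality for $A=\Sigma=I$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

Next, we eliminate the grouping and the transmit weights by duality. Fix
$M\ge8$. Minima and maxima of Hermitian matrices with scalars are taken
eigenvalue by eigenvalue. Call $(X,Y)$ \emph{admissible} if
\[
X=V\min(MR,1),\qquad Y=V\min(R,M),
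\]
where $V\in\CC^{N\times S}$, $V^*V=I$, $R\succ0$, and
$\Lambda\triangleq\min(R^{-1},M)$ has trace $S$. Define
\[
F(h)\triangleq\|X^*h\|_\infty/\|Y^*h\|,
\]
with $0/0=0$. Since $\min(Mr,1)\le M\min(r,M)$ for $r>0$, we have
$F\le M$.

\begin{lemma}[Dual bound]\label{lem:dual}
For every $\mathbf H$,
\[
\Ke\le\sup_{(X,Y)\text{ admissible}}\ \sum_kF(h_k)^2+\frac{MS}{\kappa}.
\]
\end{lemma}
\begin{IEEEproof}
Since $D_0$ is positive and continuous in $W$, we may assume that $W$ has
rank $S$. Write its polar decomposition as $W=cVR$ with $c>0$. As the
scale of $R$ increases, $\tr\Lambda$ moves continuously from $MS$ to $0$,
so we can choose $c$ with $\tr\Lambda=S$. Then $\Lambda z_k=ca_kX^*h_k$
and $\|z_k\|\ge c|a_k|\|Y^*h_k\|$, which gives
$|(\Lambda z_k)_{m(k)}|\le F(h_k)\|z_k\|$. Also,
$\|\Lambda\|_F^2\le MS$. Hence, by \eqref{eq:mse} and the Cauchy--Schwarz
inequality,
\begin{align*}
S&=\sum_k(\Lambda z_k)_{m(k)}+\tr\big(\Lambda(I-G)\big)\\
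&\le\sum_kF(h_k)\|z_k\|+\sqrt{MS}\,\|G-I\|_F\\
&\le\Big(\sum_kF(h_k)^2+MS/\kappa\Big)^{1/2}\sqrt{D_0}.
\end{align*}
Squaring completes the proof.
\end{IEEEproof}

The BS chooses its beams after seeing the channels. The next lemma shows
that this freedom adds only $O(N)$ effective devices.

\begin{lemma}[Uniform bound]\label{lem:unif}
For every $\eps\in(0,1)$ there is an $M=M(\eps)$ with the following
property. If the $h_k\sim\CN(0,I)$ are independent, then with probability
at least $1-3e^{-c_\eps K}$, all admissible pairs satisfy
\[
\sum_kF(h_k)^2\le(1+\eps)Q+C_\eps N .
\]
For a fixed grouping into equal-sized groups, the same statement holds
with $\|X^*h_k\|_\infty$ replaced by $|(X^*h_k)_{m(k)}|$ and $Q$ replaced
by $K/S$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:unif}.
\end{IEEEproof}

Since $\Ke$ does not depend on the gains $\beta_k$,
Lemmas~\ref{lem:dual} and~\ref{lem:unif} yield our converse.

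\begin{proposition}\label{prop:conv}
Under Assumption~\ref{as:ray}, for every $\eps\in(0,1)$ and all
$K\ge N\ge S\ge2$, with probability at least $1-3e^{-c_\eps K}$,
\[
\Ke\le(1+\eps)\frac{KH_S}{S}+C_\eps\Big(N+\frac S\kappa\Big).
\]
\end{proposition}

Note that $S\lfloor N/S\rfloor\ge N/2$ and $\sqrt{QS}\le\sqrt{QN}$. Thus
Propositions~\ref{prop:ach} and~\ref{prop:conv} give $\Ke=\Theta(N+Q)$ on
the intersection of their events. Equivalently,
\begin{equation}\label{eq:order}
\frac K\Ke=\Theta\Big(\min\Big\{\frac KN,\frac S{H_S}\Big\}\Big),
\end{equation}
with constants depending only on $\kappa$ and $\zeta$. Moreover, for fixed
$\kappa$ and any sequence of parameters with $Q/N\to\infty$,
\begin{equation}\label{eq:law}
\frac K\Ke=(1+o(1))\frac S{H_S}\quad\text{in probability}.
\end{equation}
Here $N$ and $S$ may be fixed or may grow with $K$.

\subsection{Finite Power and the Value of Grouping}

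Under heavy load, the law \eqref{eq:law} does not require a high
signal-to-noise ratio.

\begin{proposition}\label{prop:power}
Fix $N,S,\kappa,\sigma$, and $P,\beta>0$. Let Assumption~\ref{as:ray} hold
with all $\beta_k\ge\beta$, and impose the power constraints
$(1+\kappa)|a_k|^2\le P$. Then, as $K\to\infty$,
\[
K\inf_{m,a,W}D\to S^3/H_S\quad\text{in probability}.
\]
If instead $S$ divides $K$ and the groups are equal-sized and chosen
independently of $\mathbf H$, then $K\inf_{a,W}D\to S^3$ in probability.
\end{proposition}
\begin{IEEEproof}
Since $D\ge D_0$, the first lower bound follows from
Proposition~\ref{prop:conv}. The proof of Lemma~\ref{lem:dual} uses only
coordinate $m(k)$ of $X^*h_k$, so the second lower bound follows from the
last part of Lemma~\ref{lem:unif}.

For the upper bounds, apply Lemma~\ref{lem:design} with
$B=[e_1,\dots,e_S]$. By the law of large numbers, $G_0/K$ tends to
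$H_SI/S^2$ under best-beam grouping and to $I/S^2$ under the fixed
grouping. This gives the required bounds on $D_0$. Now multiply every
$a_k$ by $c=\sqrt{P/(1+\kappa)}\min_k\|B^*h_k\|$ and divide $W$ by $c$.
The power constraints hold, and $D_0$ is unchanged. Since
$\Pr(\min_k\|B^*h_k\|^2<t)\le K(t/\beta^2)^S$, we have
$c^{-2}=O_P(K^{1/S})$. The noise term is therefore
$\sigma^2c^{-2}\|G_0^{-1}\|_F^2=O_P(K^{-2+1/S})=o_P(1/K)$.
\end{IEEEproof}

\subsection{Worst-Case Channels}

Practical channels may be clustered or dominated by line-of-sight paths.
We finally show that, for large arrays, no such structure makes the
interference asymptotically more costly than Rayleigh fading does.

\begin{proposition}\label{prop:worst}
For every $\eps\in(0,1)$ there is a $C_\eps$ such that, if $N\ge C_\eps$
and $Q\ge C_\eps S^2$, then every $\mathbf H$ satisfying
Assumption~\ref{as:gp} has
\begin{equation}\label{eq:worst}
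\Ke(\mathbf H)\ge\Big(1-\frac SN-\eps\Big)\frac{KH_S}{S}.
\end{equation}
Consequently, for fixed $\kappa$, if $N/S\to\infty$ and
$Q/(N+S^2)\to\infty$, then
\[
\sup_{\mathbf H\text{ in general position}}\ \frac{K}{\Ke(\mathbf H)}
=(1+o(1))\frac S{H_S}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:worst} for \eqref{eq:worst}, which bounds the
supremum from above. A Rayleigh channel is almost surely in general
position, so Proposition~\ref{prop:conv} bounds it from below.
\end{IEEEproof}

Some nondegeneracy is necessary. If all channels are parallel, then $G$
has rank at most one and $D_0\ge\kappa(S-1)$ for every $K$. Note also that
Proposition~\ref{prop:worst} concerns interference alone. Nearly
degenerate channels may require a high signal-to-noise ratio to approach
it.

\section{Performance Comparison}

Table~\ref{tab} evaluates the limits in Proposition~\ref{prop:power}. The
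entries are computed from the formulas and involve no simulation. Both
rows use optimal weights and beamformers, so their ratio $H_S$ isolates
the benefit of grouping by channel. No grouping rule, including spherical
$k$-means, can improve on the first row.

\begin{table}[h]
\centering
\caption{Limiting MSE relative to the ideal system as $K\to\infty$}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Number of segments $S$ & 2 & 5 & 10 & 20\\
\midrule
Optimal grouping, $S/H_S$ & 1.33 & 2.19 & 3.41 & 5.56\\
Random equal-sized groups, $S$ & 2 & 5 & 10 & 20\\
\bottomrule
\end{tabular}
\end{table}

The two regimes in \eqref{eq:order} also put the experiments of
\cite{segota} in context. For their setting $(N,K,S)=(32,50,10)$,
Proposition~\ref{prop:ach} gives $\Ke\ge30$, so the price of interference
is at most $5/3$. This is consistent with the near-ideal accuracy reported
there. With the same $N$ and $S$, the price tends to $3.41$ as devices are
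added, and no fixed increase in $N$ changes this limit.

\section{Conclusion}

We have determined the price of inter-segment interference in SegOTA under
Rayleigh fading, up to constants for all loads and asymptotically exactly
under heavy load. Optimal grouping retains a fraction $H_S/S$ of the
devices, compared with $1/S$ for random grouping, and this fraction is
also the worst case over channels for large arrays. The results concern
one round of linear aggregation under Assumption~\ref{as:data}. They do
not cover coding across channel uses or rounds. We do not know whether the
term $S/N$ in \eqref{eq:worst} can be removed.

\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use Lata\l a's theorem \cite{latala}. For a matrix $Z$ with independent
centered entries, $\E\|Z\|$ is at most $C$ times
\[
\max_j\Big(\sum_i\E|Z_{ji}|^2\Big)^{\frac12}
+\max_i\Big(\sum_j\E|Z_{ji}|^2\Big)^{\frac12}
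+\Big(\sum_{i,j}\E|Z_{ji}|^4\Big)^{\frac14}.
\]
The complex case follows by separating real and imaginary parts.

Let $f_k=\|v_k\|_\infty^2$. For $1\le p\le4$,
\[
\E f_k^p=\E\|\gamma\|_\infty^{2p}/\E\|\gamma\|^{2p}\le C(H_S/S)^p .
\]
Define $d_i=\sum_{k:m(k)=i}f_k=(G_0)_{ii}$ and
$r_j=\sum_kf_k|v_{k,j}|^2$. Each is a sum of $K$ independent copies of a
variable $U\ge0$ that satisfies, by symmetry, $K\E U=g$ and
\[
K\E U^p\le K\E f_1^p/S\le Cg(H_S/S)^{p-1}.
\]
The fourth central moment of each sum is thus at most
$3(K\E U^2)^2+16K\E U^4\le Cg^2/S$. Summing over the indices gives
\begin{equation}\label{eq:diag}
\E\max_i|d_i-g|+\E\max_j|r_j-g|\le C\sqrt g .
\end{equation}

Let $Z$ be the off-diagonal part of $G_0$, and condition on all moduli
$|v_{k,j}|$. The phases of $v_{k,j}\overline{v_{k,m(k)}}$, $j\ne m(k)$,
are independent and uniform. Hence the entries $Z_{ji}$, $j\ne i$, are
independent and centered, with variances
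$s_{ji}=\sum_{k:m(k)=i}f_k|v_{k,j}|^2$ and fourth moments at most
$2s_{ji}^2$. The row and column sums of these variances are at most $r_j$
and $d_i$. Unconditionally, $\E s_{ji}\le g/(S-1)$ and
\[
\sum_{j\ne i}\operatorname{Var}(s_{ji})\le K\E f_1^3\le Cg ,
\]
so $\E\sum_{j\ne i}s_{ji}^2\le Cg^2$. Lata\l a's theorem, Jensen's
inequality, and \eqref{eq:diag} give $\E\|Z\|\le C\sqrt g$. Finally,
$\Delta\le\|Z\|+\max_i|d_i-g|$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $E_1,\dots,E_S$ be independent unit exponentials, and let
$\sigma_1,\dots,\sigma_S$ be the eigenvalues of $\Sigma$.

\emph{1) Reduction to diagonal matrices:}
Royen's Gaussian correlation inequality \cite{royen} states that, under a
centered Gaussian law, the probability of an intersection of closed
symmetric convex sets is at least the product of their probabilities. Let
$x\sim\CN(0,\Gamma)$, where $\Gamma$ has eigenvalues $c_j$. Applying the
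inequality to the sets $\{|x_i|^2\le t\}$ and integrating over $t$ gives
the first step in
\begin{equation}\label{eq:max}
\E\|x\|_\infty^2\le\E\max_i\Gamma_{ii}E_i\le\E\max_jc_jE_j .
\end{equation}
The second step holds because the last expression is convex and symmetric
in $(c_j)$, and the diagonal of $\Gamma$ is a convex combination of
permutations of $(c_j)$.

For $t\ge0$, the matrix $\Gamma_t=A(I+t\Sigma)^{-1}A^*$ has eigenvalues at
most $(1+t\sigma_j)^{-1}$, in matching order. With
$x_t\sim\CN(0,\Gamma_t)$, a change of Gaussian density and \eqref{eq:max}
give
\begin{align*}
\E\big[\|A\gamma\|_\infty^2e^{-t\gamma^*\Sigma\gamma}\big]
&=\frac{\E\|x_t\|_\infty^2}{\prod_j(1+t\sigma_j)}\\
&\le\E\big[\max_jE_j\cdot e^{-t\sum_j\sigma_jE_j}\big].
\end{align*}
Integrating over $t$ bounds the left side of \eqref{eq:gauss} by
\[
\Psi(\sigma)\triangleq\E\frac{\max_jE_j}{\sum_j\sigma_jE_j}.
\]

\emph{2) Equalizing two eigenvalues:}
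Write $(\sigma_1,\sigma_2)=(ce^u,ce^{-u})$ with $u\ne0$. We show that
replacing this pair by $(c,c)$ does not decrease $\Psi$. Condition on
$s=E_1+E_2$ and on $E_3,\dots,E_S$. Then $t=(E_1-E_2)/s$ is uniform on
$[-1,1]$. The numerator and the denominator in $\Psi$ are
\[
\omega(t)=\max\{\mu,s(1+|t|)/2\}\quad\text{and}\quad b+cs/\psi(t),
\]
where $\mu,b\ge0$ are constants and $\psi(t)=1/(\cosh u+t\sinh u)$. The
even part of $\psi$ is
\[
q(t)=\frac{\cosh u}{\cosh^2u-t^2\sinh^2u},
\]
which increases on $[0,1]$. With $y=\cosh u>1$,
\[
\int_0^1q(t)\,2t\,dt=\frac{2y\ln y}{y^2-1}\le1,
\]
because $2\ln y\le y-1/y$. On the other hand, $\omega(t)/(2t)$ decreases
on $(0,1]$. Chebyshev's integral inequality for the probability measure
$2t\,dt$ therefore gives $\int_0^1\omega q\,dt\le\int_0^1\omega\,dt$. In
other words, $\psi$ has mean at most one under the density proportional to
$\omega$ on $[-1,1]$. The map $\psi\mapsto1/(b+cs/\psi)$ is concave and
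increasing, so Jensen's inequality gives
\[
\int_{-1}^1\frac{\omega(t)\,dt}{b+cs/\psi(t)}
\le\int_{-1}^1\frac{\omega(t)\,dt}{b+cs},
\]
as claimed.

\emph{3) Iteration:}
Apply this step repeatedly to the largest and smallest eigenvalues. Each
step preserves the mean of the $\ln\sigma_j$ and multiplies their variance
by at most $1-1/(2S)$. Hence all $\sigma_j$ converge to
$(\det\Sigma)^{1/S}$. Since $\Psi$ is continuous and
$\Psi(1,\dots,1)=H_S/S$, we obtain \eqref{eq:gauss}. For
\eqref{eq:gauss2}, use $\|A\gamma\|\le\|\gamma\|$, diagonalize $\Sigma$,
and repeat the argument with numerator $\sum_jE_j$, for which $\omega$ is
constant.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

We use Gaussian concentration \cite[Thm.~5.6]{blm}: an $L$-Lipschitz real
function of independent $\CN(0,1)$ variables exceeds its mean by $Lt$ with
probability at most $e^{-t^2}$. We will choose $M$ large, then
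$\eta\le1/30$ small, and then $\delta\le\eta/4$ small, all depending only
on $\eps$. Put $\vartheta=\eta\sqrt S$.

\emph{1) One admissible pair:}
Let $h\sim\CN(0,I_N)$ and $\gamma=V^*h$. Let $\Pi_0$ and $\Pi_1$ be the
spectral projections of $R$ for $(0,1/M)$ and $[1/2,\infty)$. Since
$\tr\Lambda=S$, the rank of $\Pi_0$ is at most $S/M$, and the rank of
$\Pi_1$ is at least $S/2$. Also, $\|Y^*h\|\ge\|\Pi_1\gamma\|/2$.

Let $\tilde R=\max(\min(R,M),1/M)$. Then
$\tilde R^{-1}\preceq\Lambda+I/M$, so $(\det\tilde R)^{-1/S}\le1+1/M$ by
the arithmetic--geometric mean inequality. If
$\|\Pi_0\gamma\|\le\|\Pi_1\gamma\|$, then
\[
\|\tilde R\gamma\|^2\le\|Y^*h\|^2+M^{-2}\|\Pi_0\gamma\|^2
\le(1+4M^{-2})\|Y^*h\|^2 .
\]
The complementary event is empty if $S<M$. Otherwise, its probability is
at most
\[
\E e^{(\|\Pi_0\gamma\|^2-\|\Pi_1\gamma\|^2)/2}
\le2^{S/M}(2/3)^{S/2}\le0.9^S,
\]
and on it we use $F^2\le M^2\le S^2$. Applying \eqref{eq:gauss} with
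$\Sigma=\tilde R^2$ and $A=\min(MR,1)$ gives
\begin{equation}\label{eq:one}
\E F(h)^2\le\Gamma_MH_S/S,
\end{equation}
where $\Gamma_M=(1+4M^{-2})(1+M^{-1})^2+\sup_{s\ge M}s^30.9^s$ tends to
one as $M\to\infty$.

For $x,t>0$, we have $\Pr(\|\Pi_1\gamma\|^2\le x)\le e^{tx}t^{-S/2}$.
Taking $x=36\eta^2S$ and $t=S/(2x)$, and noting $72e\eta^2\le1/4$, gives
\begin{equation}\label{eq:small}
\Pr(\|Y^*h\|\le3\vartheta)\le(72e\eta^2)^{S/2}\le400\eta^2/S .
\end{equation}

\emph{2) A net of admissible pairs:}
Define
\begin{align*}
\tilde F(h)&=\|X^*h\|_\infty/\max(\|Y^*h\|,\vartheta),\\
\phi(h)&=\tilde F(h)+M\big(3-\|Y^*h\|/\vartheta\big)_+ .
\end{align*}
Since $\|X\|\le1$, $\|Y\|\le M$, and $\tilde F\le F\le M$, the function
$\phi$ is $(3M^2/\vartheta)$-Lipschitz. So is
$(\sum_k\phi(h_k)^2)^{1/2}$ as a function of $\mathbf H$ in the Frobenius
norm. By \eqref{eq:one} and \eqref{eq:small}, its mean is at most
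$(\sqrt{\Gamma_M}+60M\eta)\sqrt Q$.

The admissible pairs contain a $\delta$-net for the norm
$\max(\|X\|,\|Y\|)$ with at most $(3M/\delta)^{4NS}$ elements. Apply
concentration with $t=\sqrt{4NS\ln(3M/\delta)}+\delta\sqrt K$, and use
$K/S\le Q$. With probability at least $1-e^{-\delta^2K}$, every pair in
the net satisfies
\begin{multline}\label{eq:net}
\Big(\sum_k\phi(h_k)^2\Big)^{1/2}\\
\le\Big(\sqrt{\Gamma_M}+60M\eta+\frac{3M^2\delta}{\eta}\Big)\sqrt Q
+C_\eps\sqrt N .
\end{multline}

\emph{3) Small perturbations:}
For $Z\in\CC^{N\times S}$, define the convex functions
\begin{align*}
T_1(Z)&=\Big(\sum_k\|Z^*h_k\|_\infty^2\Big)^{1/2},\\
T_2(Z)&=\Big(\sum_k\big(\|Z^*h_k\|-2\delta\sqrt S\big)_+^2\Big)^{1/2}.
\end{align*}
Let $\mathcal N$ be a $1/2$-net of the operator-norm unit ball, with
$|\mathcal N|\le5^{2NS}$. The ball $\|Z\|\le\delta$ lies in the convex
hull of $2\delta\mathcal N$, so it suffices to bound $T_1$ and $T_2$ on
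$2\delta\mathcal N$. There both are $2\delta$-Lipschitz in $\mathbf H$. By
\eqref{eq:max}, $\E T_1\le2\delta\sqrt{KH_S}$. Since
$\E(\|\gamma\|-\sqrt S)^2\le\E(\|\gamma\|^2-S)^2/S=1$, we also have
$\E T_2\le2\delta\sqrt K$. Concentration with
$t=2\sqrt{NS}+\delta\sqrt K$ shows that, with probability at least
$1-2e^{-\delta^2K}$,
\begin{equation}\label{eq:pert}
\sup_{\|Z\|\le\delta}T_j(Z)\le4\delta\sqrt S\,(\sqrt Q+\sqrt N),
\quad j=1,2 .
\end{equation}

\emph{4) All admissible pairs:}
Given $(X,Y)$, take $(X_0,Y_0)$ in the net within distance $\delta$, with
associated functions $\tilde F_0$ and $\phi_0$. For a vector $h$, put
$y=\|Y^*h\|$, $y_0=\|Y_0^*h\|$, and
\[
d=\|(X-X_0)^*h\|_\infty,\quad
d'=\big(\|(Y-Y_0)^*h\|-2\delta\sqrt S\big)_+ .
\]
Then $y_0\le y+2\delta\sqrt S+d'$. This implies
\begin{align*}
\tilde F\max(y_0,\vartheta)
&\le\|X_0^*h\|_\infty+d+2\delta\sqrt S\,\tilde F+Md',\\
(2-y/\vartheta)_+&\le(3-y_0/\vartheta)_++d'/\vartheta .
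\end{align*}
Moreover, $F\le\tilde F+M(2-y/\vartheta)_+$, as is seen by separating the
cases $y\ge\vartheta$ and $y<\vartheta$. Together these give
\[
(1-2\delta/\eta)F(h)\le\phi_0(h)+(d+2Md')/\vartheta .
\]
By \eqref{eq:net}, \eqref{eq:pert}, and the triangle inequality,
\begin{multline*}
\Big(1-\frac{2\delta}\eta\Big)\Big(\sum_kF(h_k)^2\Big)^{1/2}\\
\le\Big(\sqrt{\Gamma_M}+60M\eta+\frac{15M^2\delta}\eta\Big)\sqrt Q
+C_\eps\sqrt N .
\end{multline*}
Choosing $M,\eta,\delta$ in this order and squaring proves the first
claim.

For a fixed equal-sized grouping, replace $\|\cdot\|_\infty$ for device
$k$ by the modulus of coordinate $m(k)$. Each coordinate occurs $K/S$
times. Using \eqref{eq:gauss2} in Step~1 therefore bounds the sum of the
$K$ second moments by $\Gamma_MK/S$. In Step~3 we have
$\E T_1\le2\delta\sqrt K$. All other estimates hold unchanged with $K/S$
in place of $Q$.\hfill\IEEEQED

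\section{Proof of Proposition~\ref{prop:worst}}\label{app:worst}

\emph{1) Normalizing the channels:}
There is an invertible $T$ such that the unit vectors $u_k=Th_k/\|Th_k\|$
satisfy
\begin{equation}\label{eq:frame}
\frac1K\sum_ku_ku_k^*=\frac IN .
\end{equation}
This is Forster's theorem \cite{forster}, and we recall a standard proof
that applies over $\CC$. If $K=N$, take $T=\mathbf H^{-1}$. Otherwise, let
$\Omega(t)=\sum_ke^{t_k}h_kh_k^*$. By the Cauchy--Binet formula and
Assumption~\ref{as:gp}, $\ln\det\Omega(t)$ is at least a constant plus the
sum of the $N$ largest $t_k$. It therefore attains its minimum on the
hyperplane $\sum_kt_k=0$. There the partial derivatives
$e^{t_k}h_k^*\Omega^{-1}h_k$ are equal and sum to $N$, so
$T=\Omega^{-1/2}$ works. By the invariance of $\Ke$, we may assume
$h_k=u_k$.

We also use the following decorrelation bound. Let $B$ have independent
$\CN(0,1)$ entries, and let $\Pi,\Pi'$ be orthogonal projections. If $f$
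and $f'$ are centered, even, square-integrable functions of $\Pi B$ and
$\Pi'B$, then
\begin{equation}\label{eq:decor}
|\E f\overline{f'}|\le\|\Pi\Pi'\|^2\,(\E|f|^2\,\E|f'|^2)^{1/2}.
\end{equation}
Indeed, on the Wiener chaos of degree $d$, conditioning on $\Pi B$ acts as
the $d$-th tensor power of the projection \cite[Ch.~4]{janson}. Centered
even functions have components only in degrees $d\ge2$.

\emph{2) Few segments:}
Suppose $S\le S_0$, where $S_0=S_0(\eps)$ is chosen below. Use the design
of Section~\ref{sec:design} with a Gaussian matrix $B$. Each $v_k$ is
uniform, so \eqref{eq:mean} holds. The $k$-th summand of $G_0$ is an even
function of $B^*u_k$, with mean squared Frobenius norm $H_S/S$. Applying
\eqref{eq:decor} entrywise and then \eqref{eq:frame} gives
\[
\E\|G_0-gI\|_F^2\le\frac{H_S}S\sum_{k,l}|u_k^*u_l|^2=\frac{K^2H_S}{NS}.
\]
Hence some $B$ has $\Delta/g\le\sqrt{S^3/N}$. If $N\ge9S_0^3/\eps^2$,
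Lemma~\ref{lem:design} gives $\Ke\ge(1-\eps)Q$.

\emph{3) Candidate beams for many segments:}
Now let $S>S_0$. We may assume $S\le(1-\eps)N$, since otherwise
\eqref{eq:worst} is trivial. Put $\nu=\eps/20$ and
$J=\lceil(1+\nu)S\rceil\le N$, and let
\[
\lambda\triangleq\frac{N-J+1}N\ge1-\frac SN-\nu\ge\frac\eps2 .
\]
We will choose $L\ge1$ large, depending only on $\eps$. We then take $S_0$
large enough that $J\le(1+2\nu)S$ and
\[
\tau\triangleq\ln(J/L)\ge\max\{1,(1-\nu)H_S\}.
\]
For $z\in\CC$, let $\varphi(z)=\bar z/|z|$ if $|z|^2\ge\tau$, and
$\varphi(z)=0$ otherwise. For $z\sim\CN(0,1)$, we have
$\E|\varphi(z)|^2=L/J$, $\E|z\varphi(z)|^2=(\tau+1)L/J$, and
\[
\alpha\triangleq\E z\varphi(z)\ge\sqrt\tau L/J .
\]

Draw $b_1,\dots,b_J\sim\CN(0,I_N)$ independently, and set
\[
\varphi_{ki}=\varphi(b_i^*u_k),\qquad y_i=\frac1K\sum_k\varphi_{ki}u_k .
\]
Let $P_i$ be an orthogonal projection of rank $N-J+1$ that annihilates all
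$y_j$ with $j\ne i$. Choose it as a measurable function of those vectors,
so that it is independent of $b_i$. Put $w_i=P_ib_i$ and $t_i=w_i^*y_i$.
Then $w_i^*y_j=0$ for $j\ne i$.

\emph{4) Bounding the signal:}
Fix $i$ and condition on $(b_j)_{j\ne i}$. Write $P_iu_k=p_ku_k+q_k$,
where $p_k=u_k^*P_iu_k\in[0,1]$, $q_k\perp u_k$, and $\|q_k\|\le1$. By
\eqref{eq:frame}, the average of the $p_k$ is $\lambda$. We have
\[
t_i=\frac1K\sum_kp_k(b_i^*u_k)\varphi_{ki}
+\frac1K\sum_k(b_i^*q_k)\varphi_{ki}.
\]
The first sum has mean $\lambda\alpha$. By \eqref{eq:decor} and
\eqref{eq:frame}, its variance is at most $(\tau+1)L/(JN)$.

In the second sum, $(b_i^*q_k)\varphi_{ki}$ is centered and even, with
second moment $\|q_k\|^2L/J$. It depends only on $\Pi_kb_i$, where $\Pi_k$
projects onto the span of $u_k$ and $q_k$. Let $\hat q_k=q_k/\|q_k\|$, or
$0$ if $q_k=0$. Bounding the operator norm by the Frobenius norm gives
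\begin{multline*}
\|q_k\|\|q_l\|\,\|\Pi_k\Pi_l\|^2
\le|u_k^*u_l|^2+|u_k^*\hat q_l|^2+|\hat q_k^*u_l|^2\\
+\tfrac12|\hat q_k^*q_l|^2+\tfrac12|q_k^*\hat q_l|^2 .
\end{multline*}
For any unit vector $x$, \eqref{eq:frame} shows that $|x^*u_l|^2$ has
average $1/N$ over $l$. Since $q_l=P_iu_l-p_lu_l$, it also shows that
$|x^*q_l|^2$ has average at most $4/N$. The right side above therefore has
average at most $7/N$ over $k,l$. By \eqref{eq:decor}, the second sum has
variance at most $7L/(JN)$. Consequently,
\[
\E|t_i-\lambda\alpha|^2\le\frac{2(\tau+8)L}{JN}\le\frac{18\alpha^2}L .
\]
Call $i$ \emph{good} if $|t_i|\ge(1-\nu)\lambda\alpha$. By Chebyshev's and
Markov's inequalities, more than $\nu S$ indices fail to be good with
probability at most $144/(\nu^3\eps^2L)$. This is below $\nu/2$ for large
$L$.

\emph{5) Bounding the interference:}
Let $\rho_k=\sum_{j=1}^J|\varphi_{kj}|$ count the beams available to
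device $k$, and let
\[
U_i=\frac1K\sum_k\rho_k^2|w_i^*u_k|^2 .
\]
We have $\rho_k\le\rho_k'\triangleq1+\sum_{j\ne i}|\varphi_{kj}|$, and
$\rho_k'$ does not depend on $b_i$. Since $\rho_k'-1$ is binomial with
parameters $J-1$ and $L/J$, we get $\E(\rho_k'-L)^2\le2L$ and hence
$\E|(\rho_k')^2-L^2|\le5L^{3/2}$. Given the other beams,
$\E|w_i^*u_k|^2=p_k$. Therefore, for large $L$,
\[
\E U_i\le\lambda L^2+5L^{3/2}\le(1+\nu)\lambda L^2 .
\]
By Markov's inequality, $\sum_{i=1}^JU_i\le(1+\nu)^2J\lambda L^2$ with
probability at least $\nu/2$. By Step~4, we can fix beams for which this
bound holds and at least $S$ indices are good. Relabel $S$ good indices as
$1,\dots,S$, and let $W$ have columns $w_i/\overline{t_i}$. Then
$W^*[y_1,\dots,y_S]=I$, and
\[
V_0\triangleq\frac1K\sum_{i=1}^S\frac{U_i}{|t_i|^2}
\le\frac{(1+\nu)^2(1+2\nu)^3}{(1-\nu)^3}\cdot\frac{S^2}{\lambda Q}.
\]

\emph{6) Assigning one segment per device:}
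Independently, each device with $\rho_k>0$ picks uniformly an index
$i\le J$ with $\varphi_{ki}\ne0$. If $i\le S$, it sets $m(k)=i$ and
$a_k=\rho_k\varphi_{ki}/K$. All other devices are silent. Then
$\E G=W^*[y_1,\dots,y_S]=I$, and $\sum_k\|z_k\|^2\le V_0$ for every
outcome. By independence, $\E\|G-I\|_F^2\le V_0$.

The condition $Q\ge C_\eps S^2$ ensures $V_0\le\nu^2$, so some outcome has
$\|G-I\|\le\nu$. Replacing $W^*$ by $G^{-1}W^*$ gives an unbiased design
with $D_0\le V_0/(1-\nu)^2$. Hence
\[
\Ke\ge(1-13\nu)\lambda Q\ge(1-S/N-\eps)Q ,
\]
which is \eqref{eq:worst}.\hfill\IEEEQED

\end{document}
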